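# Residual truncation can remove Krylov acceleration from subspace methods for trace ratio problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Davidson type method of Ferrandi, Hochstenbach, and Oliveira for the trace ratio problem expands its search subspace by the $m$ leading left singular vectors of a residual matrix with $k$ columns. We determine the worst-case cost of this truncation, near the solution and without restarts. Let $\kappa$ be the inverse relative eigengap. If $m=k$, then $O(\sqrt\kappa)$ iterations halve the error. For every $k\ge3$ and every $m<k$, the worst case is $\Theta(\kappa)$ iterations, as for steepest ascent, even though the whole subspace is stored. This already happens for the standard symmetric eigenvalue problem. If only singular values below a small fraction $\tau$ of the largest are discarded, the worst case is $\Theta(\sqrt\kappa+\tau^2\kappa)$. Acceleration is retained by the same truncation for linear systems with several right-hand sides, and, for simple eigenvalues, by adding the residual columns one at a time.

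**Keywords:** trace ratio, Davidson's method, subspace expansion, convergence rate, shifted linear systems, Riccati equation.

## 1. Introduction

Consider a symmetric $A\in\mathbb R^{p\times p}$, a symmetric positive definite (SPD) $B\in\mathbb R^{p\times p}$, and $k<p$. The trace ratio problem (TR; see [11, 15]) is

$$\rho^*=\max_{V\in\mathbb R^{p\times k},\ V^TV=I}\rho(V),\qquad \rho(V)=\frac{\operatorname{tr}(V^TAV)}{\operatorname{tr}(V^TBV)}.\tag{1}$$

Ferrandi, Hochstenbach, and Oliveira [6] solve (1) by a Davidson type method with a distinctive expansion. Davidson's method traditionally adds one residual vector or all of them [5]. Their method adds the $m$ leading left singular vectors of the $p\times k$ residual matrix, with $m=1$ as the default in the experiments. We ask whether this truncation preserves the square-root dependence on the eigengap that is familiar from the block Lanczos method [13].

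Earlier work suggests that it should. Randomized Krylov methods keep their square-root complexity, up to logarithmic factors, for block sizes below $k$ [3, 10]. Singular vectors of residual matrices are used successfully in block GMRES [12] and for Lyapunov equations [2]. Stepwise optimal expansions of non-Krylov subspaces are studied in [14, 7, 1]; the rates in [1] concern block Krylov subspaces and an ideal expansion that depends on the solution. The analysis in [6] assumes that the search subspace approaches the solution. We know of no earlier rate, or lower bound, for the truncated expansion.

We show that the answer is negative for all $k\ge3$. Discarding even one singular vector per step can make the unrestarted method as slow as steepest ascent, for arbitrarily many steps. We also find how small the discarded part must be to prevent this.

Section 2 recalls the method and states the main results. Section 3 proves the upper bounds. Section 4 reduces the local behavior to shifted linear systems, and Section 5 constructs the slowly converging problems. Section 6 concludes.

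Eigenvalues $\lambda_i(\cdot)$ and singular values $\sigma_i(\cdot)$ are in non-increasing order. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $\preceq$ for the semidefinite order. A matrix is called *stable* if all its eigenvalues have positive real part. Arithmetic is exact.

## 2. Overview of the method and main results

The value $\rho^*$ is the unique $\rho$ for which the $k$ largest eigenvalues of $A-\rho B$ sum to zero. The maximizers of (1) are the orthonormal bases of a corresponding invariant subspace [11, 15]. Put

$$C=A-\rho^*B,\quad \lambda_i=\lambda_i(C),\quad \gamma=\lambda_k-\lambda_{k+1},\quad \Gamma=\lambda_1-\lambda_p,\quad \kappa=\Gamma/\gamma .$$

We assume $\gamma>0$, and let $V^*$ contain the $k$ leading eigenvectors of $C$.

The method starts from a subspace $\mathcal U_0$ of dimension $m_1\ge k$. At step $t$ it extracts a maximizer $V_t$ of $\rho$ with columns in $\mathcal U_t$, and forms

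$$\rho_t=\rho(V_t),\qquad \Lambda_t=V_t^T(A-\rho_tB)V_t,\qquad R_t=(A-\rho_tB)V_t-V_t\Lambda_t .$$

The characterization above, applied to the projected problem, gives $\operatorname{tr}\Lambda_t=0$ and $R_t\perp\mathcal U_t$. We compare three ways to obtain $\mathcal U_{t+1}$ from $\mathcal U_t$.

- *Rank-$m$ expansion* adds the $m$ leading left singular vectors of $R_t$. This is [6, Alg. 2].
- *Threshold expansion* adds the left singular vectors with $\sigma_i(R_t)\ge\tau\sigma_1(R_t)$. The implementation in [6] uses this as an additional filter, with $\tau=10^{-4}$.
- *Cyclic expansion* chooses $V_t$ so that $\Lambda_t$ is diagonal and ordered, and adds column $1+(t\bmod k)$ of $R_t$.

There are no restarts unless stated otherwise. The upper bounds hold in the region

$$\rho^*-\rho_0\le\frac{\gamma}{25\,k\,\|B\|}.\tag{2}$$

**Theorem 1.** *Assume (2), and let each step add one or more leading left singular vectors of $R_t$.*

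*(a) Each step multiplies $\rho^*-\rho_t$ by at most $1-1/(128k\kappa)$. This remains true under any restarts that retain $V_t$.*

*(b) If the discarded singular values never exceed $\tau\sigma_1(R_t)$, then any $T\ge\max\{48\sqrt\kappa,\ 2304\,k\tau^2\kappa\}$ consecutive steps at least halve $\rho^*-\rho_t$.*

For $m=k$ we may take $\tau=0$, which gives the Lanczos rate. For $m<k$, the theorem guarantees nothing better than part (a), which makes no use of the stored subspace. Our main result shows that nothing better is true.

**Theorem 2.** *Let $k\ge3$.*

*(a) Let $1\le m<k$, $n=\max\{m,2\}$, and $m_1\ge k+n(n+1)$. There are constants $c$ and $\kappa_0$, depending only on $m$, with the following property. For every $\bar\kappa\ge\kappa_0$ and every $T$, there are a dimension $p$ and a nonempty open set of triples $(A,B,\mathcal U_0)$ with $\kappa\le\bar\kappa$ on which rank-$m$ expansion gives*

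$$\rho^*-\rho_t\ge e^{-ct/\bar\kappa}(\rho^*-\rho_0)>0,\qquad \|R_t\|\ge\tfrac12e^{-ct/\bar\kappa}\|R_0\|,\qquad 0\le t\le T.\tag{3}$$

*All these triples satisfy (2). Every SPD matrix $B$ of order $p$ occurs among them, with $\rho_0$ arbitrarily close to $\rho^*$.*

*(b) There are absolute constants $\tau_0,c,\kappa_0>0$ such that the same holds for threshold expansion with $0<\tau\le\tau_0$ and $m_1\ge k+6$, with $\bar\kappa$ replaced by $\sqrt{\bar\kappa}+\tau^2\bar\kappa$ in (3).*

Thus, for fixed $k$ and these starting dimensions, reducing the error by a factor $\epsilon\le\frac12$ takes $\Theta(\kappa\log\epsilon^{-1})$ rank-$m$ steps in the local worst case. Threshold expansion takes $\Theta((\sqrt\kappa+\tau^2\kappa)\log\epsilon^{-1})$ steps. For $\tau\le\tau_0$, it is therefore accelerated exactly when $\tau=O(\kappa^{-1/4})$. Since $B=I$ is allowed, the lower bounds also apply to the standard eigenvalue problem, and hence to the method for Fisher's discriminant analysis in [6, Alg. 3].

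## 3. Upper bounds

Let $\beta(V)=\operatorname{tr}(V^TBV)$ and $\beta^*=\beta(V^*)$. With $P_t$ the orthogonal projector onto $\mathcal U_t$, define

$$e_t=\beta^*(\rho^*-\rho_t),\quad d_t=\|(I-P_t)V^*\|_F,\quad a_t=\|(P_{t+1}-P_t)V^*\|_F,\quad g_t=\|P_{t+1}R_t\|_F .$$

**Proposition 3.** *Assume (2). For any nested sequence of search subspaces,*

$$d_t^2\le 2e_t/\gamma,\qquad g_t^2\le4\Gamma\,(e_t-e_{t+1}).\tag{4}$$

*Moreover, $M=(V^*)^TV_t$ satisfies $\|M^{-1}\|\le2$ and*

$$e_t\le2\operatorname{tr}\big((V^*)^TR_tM^{-1}\big).\tag{5}$$

*Proof.* Take any $V$ with orthonormal columns and $\rho(V)\ge\rho_0$. Write $V=V^*M+E$ with $E\perp V^*$, and put $s=\|E\|_F$ and $\varepsilon=\rho^*-\rho(V)$. Expanding in eigenvectors of $C$ gives

$$\gamma s^2\le-\operatorname{tr}(V^TCV)=\varepsilon\beta(V)\le\varepsilon\big(\sqrt{\beta^*}+s\|B\|^{1/2}\big)^2.\tag{6}$$

By (2), this implies $s\|B\|^{1/2}\le\sqrt{\beta^*}/(4\sqrt k)$. Hence $\beta(V)\le2\beta^*$. Since $\beta^*\le k\|B\|$, we also have $s\le\frac14$, so $\|M^{-1}\|\le2$.

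Now let $V=V_t$. The first inequality in (4) follows from $d_t\le s$. With $\Lambda^*=\operatorname{diag}(\lambda_1,\dots,\lambda_k)$,

$$(V^*)^TR_t=\Lambda^*M-M\Lambda_t+\varepsilon(V^*)^TBV.$$

Both $\Lambda^*$ and $\Lambda_t$ have trace zero, so

$$\operatorname{tr}\big((V^*)^TR_tM^{-1}\big)=\varepsilon\Big(\beta^*+\operatorname{tr}\big((V^*)^TBEM^{-1}\big)\Big).$$

The last trace has modulus at most $2s\sqrt{\beta^*\|B\|}\le\beta^*/2$, which proves (5).

Finally, let $G=P_{t+1}R_t$, $\Omega=GV^T-VG^T$, and $V(x)=e^{x\Omega}V$. The columns of $V(x)$ lie in $\mathcal U_{t+1}$. Put $\widetilde C=e^{-x\Omega}(A-\rho_tB)e^{x\Omega}$ and $\phi(x)=\operatorname{tr}(V^T\widetilde CV)$. Then $\phi(0)=0$ and $\phi'(0)=2g_t^2$. The spectrum of $\widetilde C$ has width at most $\Gamma+\varepsilon\|B\|\le2\Gamma$, so

$$\phi''(x)=2\operatorname{tr}\big(\widetilde C\,(GG^T-VG^TGV^T)\big)\ge-4\Gamma g_t^2 .$$

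At $x=1/(2\Gamma)$ we get $\phi(x)\ge g_t^2/(2\Gamma)$. In particular $\rho(V(x))\ge\rho_t$, so $\beta(V(x))\le2\beta^*$. Therefore $\rho_{t+1}-\rho_t\ge g_t^2/(4\Gamma\beta^*)$. ∎

### 3.1. A bound in terms of the discarded singular values

We use the classical argument that derives the rate of conjugate gradients from the orthogonality of its residuals. It goes back to Nemirovski and Yudin; see, e.g., [4, Sec. 5]. A tolerance of order $\kappa^{-1/4}$ also appears in [9], as a sufficient accuracy for the subproblems of a convex subspace method.

*Proof of Theorem 1.* Since $R_t\perp\mathcal U_t$, (5) gives $e_t\le4d_t\|R_t\|_F\le4\sqrt k\,d_tg_t$. By (4), $g_t^2\ge\gamma e_t/(32k)$, and (a) follows. A restart that retains $V_t$ changes neither $\rho_t$ nor $R_t$, so it does not affect this argument.

For (b), we have $\sum_ta_t^2\le d_0^2\le2e_0/\gamma$ and $\sum_tg_t^2\le4\Gamma e_0$. Thus

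$$\sum_ta_tg_t\le\sqrt{8\kappa}\,e_0 .\tag{7}$$

Splitting $R_t$ in (5) into its retained and discarded parts gives $e_t\le4g_t(a_t+\sqrt k\,\tau d_0)$. Summing over $t<T$ and using Cauchy–Schwarz, we obtain

$$Te_T\le12\sqrt\kappa\,\big(1+\tau\sqrt{kT}\big)\,e_0 .$$

For the stated $T$ this gives $e_T\le e_0/2$. The argument may be started at any later step. ∎

### 3.2. A bound for cyclic expansion

Adding only one vector per step is not in itself an obstacle to acceleration.

**Proposition 4.** *Let $\lambda_1>\dots>\lambda_{k+1}$. If $\rho^*-\rho_0$ is sufficiently small, depending on $(A,B)$, then every $k\lceil6\sqrt\kappa\,\rceil$ steps of cyclic expansion at least halve $\rho^*-\rho_t$.*

*Proof.* All asymptotic estimates refer to $e_0\to0$ and are uniform in the subspaces. Let $U_t$ be an orthonormal basis of $\mathcal U_t$. For $j\le k$ put $\eta_{j,t}=\lambda_j-\lambda_j(U_t^TCU_t)$. These numbers are nonnegative and non-increasing in $t$, and their sum is at most $2e_t$. So each of the $k$ leading eigenvalues of $U_t^TCU_t$ is uniformly separated from all its other eigenvalues.

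The $j$th column $v_j$ of $V_t$ is the $j$th Ritz vector of $C+(\rho^*-\rho_t)B$. It is therefore within $O(e_t)$ of the $j$th Ritz vector of $C$, and $v_j^TCv_j=\lambda_j-\eta_{j,t}+O(e_t^2)$. By (6) and the simplicity of $\lambda_j$, up to sign $v_j$ tends to the $j$th column $v_j^*$ of $V^*$. Consequently $\sum_j\eta_{j,t}=e_t+o(e_t)$, and the $j$th column $r_j$ of $R_t$ satisfies

$$(v_j^*)^Tr_j=\big((v_j^*)^Tv_j\big)\big(\lambda_j-v_j^TCv_j\big)+o(e_t)=\eta_{j,t}+o(e_t).$$

When $r_j$ is the added vector, the left-hand side is at most $a_tg_t$. Summing over $T=k\ell$ steps and using (7) gives $\ell e_T\le(\sqrt{8\kappa}+o(1))\,e_0$. Now take $\ell=\lceil6\sqrt\kappa\,\rceil$. ∎

## 4. A linear model

Let $N$ be SPD and $\Delta=\operatorname{diag}(\Delta_1,\dots,\Delta_k)\succeq0$. Consider the systems

$$(N+\Delta_jI)\,x_j=b_j,\qquad X=[x_1,\dots,x_k].\tag{8}$$

Given a subspace $\widehat{\mathcal U}_t$, let the columns of $E_t$ be the errors of the Galerkin approximations from that subspace. Define

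$$\widehat R_t=NE_t+E_t\Delta\ \perp\ \widehat{\mathcal U}_t,\qquad \widehat e_t=\operatorname{tr}(E_t^T\widehat R_t).$$

The *model iteration* applies rank-$m$ or threshold expansion to $\widehat R_t$. We call a rank-$m$ step *strict* if $\sigma_m>\sigma_{m+1}$, and a threshold step strict if no $\sigma_i$ equals $\tau\sigma_1$.

### 4.1. Reduction to the model

**Proposition 5.** *Suppose that the first $T$ model steps are strict, and let $\widehat U_0$ be an orthonormal basis of $\widehat{\mathcal U}_0$. For any SPD $B$ of matching order and any $\rho^*\in\mathbb R$, set*

$$A=\rho^*B+\begin{bmatrix}\Delta&0\\0&-N\end{bmatrix}-\frac{\operatorname{tr}\Delta}{k}\,I,\qquad \mathcal U_0=\operatorname{range}\begin{bmatrix}I&0\\ \epsilon X&\widehat U_0\end{bmatrix}.$$

*This TR has maximum $\rho^*$, and $\kappa\le(\|N\|+\|\Delta\|)\,\|N^{-1}\|$. As $\epsilon\downarrow0$,*

$$\epsilon^{-1}\|R_t\|\to\|\widehat R_t\|,\qquad\epsilon^{-2}e_t\to\widehat e_t,\qquad 0\le t\le T .$$

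*For each small $\epsilon>0$, the quantities $\rho_t$ and $\|R_t\|$, $t\le T$, are continuous at $(A,B,\mathcal U_0)$.*

*Proof.* The claims about $\rho^*$ and $\kappa$ follow from the spectrum of $A-\rho^*B$. Assume inductively that $\mathcal U_t$ has the same form as $\mathcal U_0$, with a block $\widehat U_t(\epsilon)$ that tends to a basis of $\widehat{\mathcal U}_t$.

The first block column shows that $\rho^*-\rho_t=O(\epsilon^2)$. By (6), we may take

$$V_t=\begin{bmatrix}I\\ \epsilon E\end{bmatrix}(I+\epsilon^2E^TE)^{-1/2},$$

where $E$ is bounded and the columns of $X-E$ lie in the range of $\widehat U_t(\epsilon)$. Substitution gives

$$R_t=-\epsilon\begin{bmatrix}0\\NE+E\Delta\end{bmatrix}+O(\epsilon^2),\qquad e_t=\epsilon^2\operatorname{tr}\big(E^T(NE+E\Delta)\big)+O(\epsilon^3).$$

As $R_t\perp\mathcal U_t$, every limit point of $E$ satisfies the Galerkin conditions for (8). Hence $E\to E_t$, which proves both limits.

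For $t<T$, strictness implies that the selected singular subspace converges to that of $\widehat R_t$, padded with zeros. The upper blocks of the new vectors tend to zero. Eliminating them with the first block column completes the induction.

For small $\epsilon$, the $k$th eigenvalue of the projection of $A-\rho_tB$ is close to $\lambda_k$. By interlacing, the next one is at most $\lambda_{k+1}+O(\epsilon^2)$. So each extracted subspace is unique and depends continuously on the data. By strictness, so does each expansion. ∎

### 4.2. A bound for equal shifts

The next result shows that a slow example must use different shifts.

**Proposition 6.** *Let $\Delta=0$, let the spectrum of $N$ lie in $[\gamma,\Gamma]$, and put $\kappa=\Gamma/\gamma$. For $\epsilon>0$, rank-one expansion reaches $\|\widehat R_t\|\le\epsilon\|\widehat R_0\|$ for some $t\le2k\sqrt\kappa\,\log(1+\kappa/\epsilon^2)$.*

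*Proof.* Let $\widehat P_t$ be the orthogonal projector onto $\widehat{\mathcal U}_t$, and define

$$\mathcal E_t=E_t^TNE_t=X^T\widehat R_t,\qquad \mathcal D_t=\gamma X^T(I-\widehat P_t)X\preceq\mathcal E_t .$$

Let $(\sigma,u,v)$ be the leading singular triplet of $\widehat R_t$. A line search along $u$, and the identity $X^Tu=\mathcal E_tv/\sigma$, give

$$\mathcal E_{t+1}\preceq\mathcal E_t-\frac{\sigma^2}{\Gamma}vv^T,\qquad \mathcal D_{t+1}=\mathcal D_t-\frac{\gamma}{\sigma^2}\,\mathcal E_tvv^T\mathcal E_t .$$

Put $\nu=\epsilon^2\|\widehat R_0\|^2/\Gamma$ and $\Psi_t=\log\det(I+\mathcal E_t/\nu)+\log\det(I+\mathcal D_t/\nu)$. Concavity of $\log\det$ and the arithmetic–geometric mean inequality yield

$$\Psi_t-\Psi_{t+1}\ge v^T\Big(\frac{\sigma^2}{\Gamma}I+\frac{\gamma}{\sigma^2}\mathcal E_t^2\Big)(\mathcal E_t+\nu I)^{-1}v\ge\frac2{\sqrt\kappa}\Big(1-\nu\,v^T(\mathcal E_t+\nu I)^{-1}v\Big).$$

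While $\sigma>\epsilon\|\widehat R_0\|$, we have $\mathcal E_t\succeq\widehat R_t^T\widehat R_t/\Gamma\succeq\nu vv^T$, so the decrease is at least $1/\sqrt\kappa$. The claim follows from $0\le\Psi_t\le\Psi_0\le2k\log(1+\kappa/\epsilon^2)$. ∎

## 5. Slowly converging problems

We construct systems (8) for which the model iteration adds coordinate vectors in their natural order. The residual consists of a large part near the next coordinates and a long, slowly decaying tail. For a single right-hand side, the expansion would pick up both at once. With several shifts, we can keep the tail in a separate singular direction, so that it is discarded at every step.

### 5.1. A system of Riccati equations

Fix SPD matrices $W,H\in\mathbb R^{n\times n}$ and vectors $f_1,\dots,f_r\in\mathbb R^n$. For symmetric $S_1,\dots,S_r$ and real $\delta_1,\dots,\delta_r$, put

$$K=-\sum_{j=1}^rS_jHf_jf_j^T,\qquad K_j=K+S_jH,$$

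and consider the equations

$$\mathcal F_j:=KS_j+S_jK^T+S_jHS_j-\delta_jW=0,\qquad j=1,\dots,r.\tag{9}$$

A solution is *regular* if the derivative of $(\mathcal F_j)_j$ with respect to $(S_j,\delta_j)_j$ maps onto the $r$-tuples of symmetric matrices. By the implicit function theorem, regular solutions persist under small smooth perturbations of the equations.

Equation (9) also reads $K_jS_j+S_jK_j^T=\delta_jW+S_jHS_j$. For $\delta_j>0$, Lyapunov's theorem therefore shows that $K_j$ is stable if and only if $S_j$ is SPD.

**Proposition 7.** *For every $n\ge2$ there are $W$, $H$, and $F=[f_0,\dots,f_n]$, with $FF^T=I_n$ and $f_0\ne0$, such that (9) with $r=n$ has a regular solution in which all $\delta_j>0$ and $K,K_1,\dots,K_n$ are stable. For $n=2$ one may take, for some $d>0$,*

$$W=v_0v_0^T+v_1v_1^T,\quad H=v_0v_0^T+d^{-1}v_1v_1^T,\quad v_0=(1,0)^T,\quad v_1=(1,1)^T/\sqrt2 .\tag{10}$$

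*Proof.* A *partial solution of order $n$* will mean a regular solution of (9) with $r=n-1$ and the following properties.

1. All $\delta_j$ are positive and all $K_j$ are stable.
2. There are a vector $f$ and a unit vector $z\perp f,f_1,\dots,f_{n-1}$ such that $zz^T+ff^T+\sum_jf_jf_j^T=I$ and $z^THf\ne0$.
3. The eigenvalue $0$ of $K$, which has eigenvector $z$, is simple. The other eigenvalues have positive real part.

The proposition follows by induction from three steps.

*Step 1: a partial solution of order 2.* Take (10) and $x=(1,-4)^T/\sqrt{17}$. Let $S$ be the SPD solution of $SHS=W$. By the Cayley–Hamilton theorem,

$$\operatorname{tr}(SH)\,SH=WH+\sqrt{\det(WH)}\,I .$$

As $d\to\infty$, we have $x^TWHx\to-1/34$ and $\det(WH)\to0$. So we can fix $d$ with $x^TSHx<0$. Then $x$ is not an eigenvector of $H$, and a unit vector $z\perp x$ satisfies $z^THx\ne0$.

For small $\xi>0$, put $f_1=\sqrt\xi\,x$, $f=\sqrt{1-\xi}\,x$, and $\delta_1=1$. Equation (9) becomes

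$$S_1\widetilde HS_1=W,\qquad\widetilde H=H-\xi\,(Hxx^T+xx^TH).$$

It has an SPD solution close to $S$. This solution is regular because $S_1\widetilde H$ is stable. The eigenvalues of $K$ are $0$ and $-\xi x^TS_1Hx>0$.

*Step 2: completing a partial solution.* Put

$$f_n=f\cos\alpha+z\sin\alpha,\qquad f_0=z\cos\alpha-f\sin\alpha .$$

Then $FF^T=I$. For small $\alpha$ of the appropriate sign, $f_0\neq0$ and $\nu:=-(z^THf_n)(z^Tf_n)>0$.

Append $(S_n,\delta_n)=(0,0)$ to the partial solution. This solves (9) with $r=n$, and the derivative of $\mathcal F_n$ there is $K\dot S_n+\dot S_nK^T-\dot\delta_nW$. By property 3, the map $\dot S\mapsto K\dot S+\dot SK^T$ on symmetric matrices has kernel spanned by $zz^T$. Its range is $\{X:y^TXy=0\}$, where $y$ is a left null vector of $K$. Since $W$ is outside this range, the enlarged solution is regular.

The nearby solutions thus form a manifold. By regularity of the partial solution, it has a tangent vector with $\dot S_n=zz^T$ and $\dot\delta_n=0$. Follow a curve of solutions with this tangent and parameter $s$. Since $f_j^Tz=0$ for $1\le j<n$,

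$$\dot Kz=\nu z,\qquad\dot K_nz=(\nu+z^THz)\,z .$$

Hence $K$ and $K_n$ are stable for small $s>0$. Let $y(s)\to y$ be a left eigenvector of $K$ for its small eigenvalue $\nu_s>0$. Then

$$\delta_n\,y(s)^TWy(s)=2\nu_s\,y(s)^TS_ny(s)+y(s)^TS_nHS_ny(s).$$

This is positive, because $y(s)^TS_ny(s)=s\,(y^Tz)^2+o(s)$ and $y^Tz\ne0$. So $\delta_n>0$. The remaining requirements persist by continuity.

*Step 3: a partial solution of order $n+1$.* Start from a solution as in the proposition. Append a zero coordinate to each $f_j$, and take $f=f_0$ and $z=(0,\dots,0,1)^T$. For $w>0$, replace $W$, $H$, $S_j$ by

$$W\oplus w^2,\qquad H\oplus1,\qquad S_j\oplus w\sqrt{\delta_j}.$$

This solves (9), with $K\oplus0$ and $K_j\oplus w\sqrt{\delta_j}$ in place of $K$ and $K_j$.

Let $(\xi_j^T,s_j)$ be the last row of a variation of the enlarged $S_j$. The leading diagonal blocks of the derivative are the old derivative. Its off-diagonal and last diagonal blocks are

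$$\big(K_j+w\sqrt{\delta_j}\,I\big)\xi_j-S_j\sum_{i=1}^nf_if_i^TH\xi_i\qquad\text{and}\qquad2w\sqrt{\delta_j}\,s_j-w^2\dot\delta_j .$$

For large $w$, the first expressions define an invertible map of $(\xi_j)_j$, so the solution is regular. Finally, add a small multiple of $zf^T+fz^T$ to the enlarged $H$, to obtain $z^THf\ne0$. The regular solution persists, $Kz=0$ still holds, and the other conditions are open. ∎

Set $S_0=0$, $\delta_0=0$, and $K_0=K$. Then $\sum_{j=0}^nK_jf_jf_j^T=0$: a matrix-weighted average of stable matrices vanishes. Below, stability provides the eigengap, while the vanishing average cancels the leading term of the convergence rate.

### 5.2. A periodic factorization

Let $n=\max\{m,2\}$ and take the data of Proposition 7. Define 2-periodic sequences $Y_t\in\mathbb R^{n\times m}$ and $D_{0,t}\in\mathbb R^{m\times m}$, $t\in\mathbb Z$, as follows.

- If $m=1$, use (10) and let $Y_0=v_0$, $Y_1=v_1$, $D_{0,0}=1$, $D_{0,1}=d$.
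- If $m\ge2$, let $Y_t=Y=(W/2)^{-1/2}$ and $D_{0,t}=2YH^{-1}Y$.

Put $Z_t=Y_t(Y_t^TY_t)^{-1}$, $\Pi_t=I-Z_tY_t^T$, and $H_t=Y_tD_{0,t}^{-1}Y_t^T$. In both cases $Z_0Z_0^T+Z_1Z_1^T=W$ and $H_0+H_1=H$. Write $K^{(t)}=-\sum_jS_jH_tf_jf_j^T$, so that $K=K^{(0)}+K^{(1)}$.

We use two small parameters $h,\zeta>0$, and set $\theta_t=\exp(-h\zeta-(-1)^tha)$. Here $a=0$ if $m\ge2$. For $m=1$, the constant $a$ is specified in Section 5.3; it depends only on the data of Proposition 7. For $0\le j\le n$, with $S_{0,t}=0$, consider the recursion

$$\begin{aligned}M_{j,t}&=hS_{j,t}+h^2\delta_jZ_tZ_t^T,& D_{j,t}&=D_{0,t}+Y_t^TM_{j,t}Y_t,\\ G_{j,t}&=I-M_{j,t}Y_tD_{j,t}^{-1}Y_t^T,&\Phi_t&=\theta_t\Big(\sum_{i=0}^nG_{i,t}f_if_i^T\Big)^{-1},\\ hS_{j,t+1}&=\Phi_tG_{j,t}M_{j,t}\Phi_t^T.\end{aligned}\tag{11}$$

For prescribed $\Phi_t$, this is the Riccati recursion of the Kalman filter, whose connection with triangular factorization is classical [8]. Our choice of $\Phi_t$ ensures that the matrices $\Phi_{j,t}=\Phi_tG_{j,t}$ satisfy

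$$\sum_{j=0}^n\Phi_{j,t}f_jf_j^T=\theta_tI.\tag{12}$$

The map $(S_{j,t})_j\mapsto(S_{j,t+1})_j$ is analytic near $h=0$, and is the identity at $h=0$. At $S_{j,t}=S_j$, expansion gives

$$\Phi_t=I-h\big(K^{(t)}+(\zeta+(-1)^ta)I\big)+O(h^2),\qquad G_{j,t}=I-hS_jH_t+O(h^2).\tag{13}$$

Thus $(S_{j,2}-S_{j,0})/h$ is analytic and equals $-\mathcal F_j-4\zeta S_j$ at $h=0$. By regularity, (11) has a 2-periodic solution for all small $h,\zeta$, after a small change of $\delta_1,\dots,\delta_n$. This solution tends to that of Proposition 7 as $(h,\zeta)\to0$. We use it from now on. All constants are uniform in small $h,\zeta$.

By (13), $\Phi_{j,t+1}\Phi_{j,t}=I-h(K_j+o(1))$. Since $K_j$ is stable, this product has norm at most $1-2c_1h$ in a fixed Lyapunov norm, for some $c_1>0$. Hence

$$\|\Phi_{j,s-1}\cdots\Phi_{j,t}\|=O\big(e^{-c_1h(s-t)}\big),\qquad s\ge t.\tag{14}$$

Let $\mathcal H=\ell^2(\mathbb Z;\mathbb R^m)$. Let $J_t:\mathbb R^m\to\mathcal H$ insert a vector in block $t$, and let $\mathcal H_{<t}$ consist of the vectors supported on blocks before $t$. Define $Q_t:\mathbb R^n\to\mathcal H$ by iterating

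$$Q_t=J_tY_t^T+Q_{t+1}\Phi_t\Pi_t .$$

If $m\ge2$, then $\Pi_t=0$. If $m=1$, then $\|\Pi_{t+1}\Phi_t\Pi_t\|=2^{-1/2}+O(h)\le\frac34$. So $Q_t$ is well defined and supported on blocks $s\ge t$, where its blocks are $O((3/4)^{s-t})$.

Put $\ell_{j,t}=J_t-Q_{t+1}\Phi_{j,t}Z_t$. From $Y_t^TZ_t=I$ and $G_{j,t}\Pi_t=\Pi_t$ we obtain

$$Q_tZ_t=J_t,\qquad Q_t=\ell_{j,t}Y_t^T+Q_{t+1}\Phi_{j,t},\qquad \ell_{j,t}-\ell_{0,t}=Q_{t+1}\Phi_tM_{j,t}Y_tD_{j,t}^{-1}.\tag{15}$$

Let $L_j$ be the unit block lower triangular operator with block columns $\ell_{j,t}$. Let $D_j=\operatorname{diag}_t(D_{j,t})$ and $N=L_0D_0L_0^T$.

**Proposition 8.** *We have $N+h^2\delta_jI=L_jD_jL_j^T$ for $0\le j\le n$. The operator $N$ is SPD, with $\|N\|=O(1)$ and $\|N^{-1}\|=O(h^{-2})$. Each $L_j^{-1}$ is block lower triangular, and its part in block rows $s\ge0$ and block columns $t<0$ has rank at most $n$.*

*Proof.* Substitute $Q_t=\ell_{0,t}Y_t^T+Q_{t+1}\Phi_t$ and complete the square. By (11) and (15),

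$$\ell_{0,t}D_{0,t}\ell_{0,t}^T+Q_tM_{j,t}Q_t^T=\ell_{j,t}D_{j,t}\ell_{j,t}^T+hQ_{t+1}S_{j,t+1}Q_{t+1}^T .$$

Also, $Q_tM_{j,t}Q_t^T=hQ_tS_{j,t}Q_t^T+h^2\delta_jJ_tJ_t^T$. Sum entrywise over $t\in\mathbb Z$. The terms containing $S_{j,t}$ telescope, which proves the factorization. The decay of $Q_t$ gives $\|L_j\|=O(1)$.

Iterating (15) gives

$$J_t=\sum_{s\ge t}\ell_{j,s}\,Y_s^T\Phi_{j,s-1}\cdots\Phi_{j,t}Z_t .$$

So the lower triangular operator with blocks $Y_s^T\Phi_{j,s-1}\cdots\Phi_{j,t}Z_t$ is a right inverse of $L_j$. By (14), its norm is $O(h^{-1})$. It is also a left inverse, as one sees on finite intervals of indices. For $s\ge0>t$, splitting the product at index $0$ factors these blocks through $\mathbb R^n$. Finally, $D_0$ is SPD and independent of $h,\zeta$, which gives the bounds on $N$. ∎

### 5.3. The residual matrices

For $t\ge0$, put $\mu_t=\theta_0\cdots\theta_{t-1}=(1+O(h))\,e^{-h\zeta t}$ and $y_{j,t}=\mu_tY_t^Tf_j$. Define

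$$r_{j,t}=\sum_{s\ge t}\ell_{j,s}\,y_{j,s},\qquad x_{j,t}=L_j^{-T}\sum_{0\le s<t}J_sD_{j,s}^{-1}y_{j,s},\qquad b_j=r_{j,0}.$$

By Proposition 8, $x_{j,t}\in\mathcal H_{<t}$ and

$$b_j-(N+h^2\delta_jI)\,x_{j,t}=r_{j,t}\perp\mathcal H_{<t}.$$

Hence $\widehat R_t=[r_{0,t},\dots,r_{n,t}]$ is the Galerkin residual matrix on $\mathcal H_{<t}$, for the shifts $h^2\delta_j$. It remains to show that its leading singular vectors are the next coordinate vectors.

**Proposition 9.** *There is a splitting $\widehat R_t=\mu_t(J_tY_t^TF+\widetilde R_t)$ in which $\widetilde R_t$ is supported on blocks $s>t$ and $\widetilde R_tF^TY_t=0$. Moreover, there is a constant $c_2$ such that, for small $h$ and $\zeta$:*

*(a) if $m\ge2$, then $\|\widetilde R_t\|^2\le c_2h/\zeta$;*

*(b) if $m=1$ and $\zeta=2c_2h$, then $\|\widetilde R_t\|<1$.*

*Proof.* By (15) and (12),

$$\widehat R_tF^T=\sum_{s\ge t}\mu_s\sum_j(Q_s-Q_{s+1}\Phi_{j,s})f_jf_j^T=\sum_{s\ge t}(\mu_sQ_s-\mu_{s+1}Q_{s+1})=\mu_tQ_t .$$

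Let $\omega\in\mathbb R^{n+1}$ be a unit null vector of $F$, so that $F^TF+\omega\omega^T=I$. Put $w_t=\widehat R_t\omega/\mu_t$. The splitting then holds with

$$\widetilde R_t=Q_t\Pi_tF+w_t\omega^T .$$

Since $\sum_j\omega_jy_{j,s}=0$, we may write

$$\mu_tw_t=\sum_{s\ge t}\sum_j\omega_j(\ell_{j,s}-\ell_{0,s})\,y_{j,s}.$$

By (15) and $M_{j,s}=O(h)$, block $s$ of $w_t$ vanishes for $s\le t$ and is $O(he^{-h\zeta(s-t)})$ for $s>t$. Thus $\|w_t\|^2\le c_2h/\zeta$. As $\Pi_t=0$ for $m\ge2$, this proves (a).

Now let $m=1$. Extend $v_t$ periodically, and let $v_t^\perp$ be a unit vector orthogonal to $v_t$. At the solution of Proposition 7, put $\chi_t=(v_t^\perp)^TK^{(t)}v_t^\perp$. All $S_j$ are positive semidefinite, so

$$v_t^TK^{(t)}v_t=-D_{0,t}^{-1}\sum_j(v_t^TS_jv_t)(v_t^Tf_j)^2\le0 .$$

It follows that $\chi:=\chi_0+\chi_1\ge\operatorname{tr}K>0$. We choose $a=(\chi_1-\chi_0)/2$. Then (13) gives, for both parities of $t$,

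$$\|\Phi_tv_t^\perp\|^2=1-h(\chi+o(1)).$$

Let $q_t=Q_tv_t^\perp=Q_{t+1}\Phi_tv_t^\perp$ and $\psi_t=(v_{t+1}^\perp)^T\Phi_tv_t^\perp$. The vector $Q_{t+1}v_{t+1}=J_{t+1}$ has unit length and is orthogonal to $q_{t+1}$. Therefore

$$1-\|q_t\|^2=\big(1-\|\Phi_tv_t^\perp\|^2\big)+\psi_t^2\big(1-\|q_{t+1}\|^2\big).$$

Since $|\psi_t|\le\frac34$, iteration shows that $1-\|q_t\|^2\ge h\chi/2$.

We also have $\|w_t\|^2\le\frac12$. The entries of $w_t$ are $O(h)$ and those of $q_t$ decay geometrically, so $q_t^Tw_t=O(h)$. Thus $I-[q_t\ w_t]^T[q_t\ w_t]$ has positive diagonal and determinant at least $h\chi/4-O(h^2)>0$. Hence $\|\widetilde R_t\|=\|[q_t\ w_t]\|<1$. ∎

The two terms in the splitting have orthogonal column spaces and orthogonal row spaces. Whenever $\|\widetilde R_t\|<\sigma_m(Y_t)$, the $m$ leading left singular vectors of $\widehat R_t$ therefore span the range of $J_t$, and $\|\widehat R_t\|=\mu_t\|Y_t\|$.

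### 5.4. Proof of Theorem 2

We first pass to finite dimension. By the rank statement in Proposition 8, the components in $\mathcal H_{<0}$ of all the $x_{j,t}$ span a space of dimension at most $n(n+1)$. Choose $\widehat{\mathcal U}_0\subset\mathcal H_{<0}$ of dimension $m_1-k$ containing this space, and let

$$\widehat{\mathcal U}_t=\widehat{\mathcal U}_0\oplus\operatorname{range}[J_0,\dots,J_{t-1}].$$

Take $T'>T$, and compress $N$ and the $b_j$ to $\widehat{\mathcal U}_{T'}$. If $k>n+1$, append zero right-hand sides with zero shifts. The spectral bounds of Proposition 8 remain valid.

For $t\le T'$ we have $x_{j,t}\in\widehat{\mathcal U}_t$. Its residual in the compressed system is $r_{j,t}$ with the blocks $s\ge T'$ deleted. So $x_{j,t}$ is still the Galerkin approximation, and $x_{j,T'}$ is the exact solution. For $t<T'$, the deletion preserves the splitting in Proposition 9 and cannot increase $\|\widetilde R_t\|$. The error is

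$$\widehat e_t=\sum_{t\le s<T'}\ \sum_jy_{j,s}^TD_{j,s}^{-1}y_{j,s}.$$

The inner sum is positive, and is multiplied by $e^{-4h\zeta}$ when $s$ increases by two. Consequently, if $\|\widetilde R_t\|<\sigma_m(Y_t)$ for all $t$ and $T'$ is large enough,

$$\widehat e_t>e^{-5h\zeta t}\,\widehat e_0,\qquad\|\widehat R_t\|>\tfrac12e^{-h\zeta t}\|\widehat R_0\|,\qquad1\le t\le T.\tag{16}$$

The TR associated with this model by Proposition 5 has $\kappa\le c_3h^{-2}$ for a constant $c_3$. We set $h^2=2c_3/\bar\kappa$, which is small when $\bar\kappa$ is large.

*(a)* Take $\zeta=2c_2h/\sigma_m(Y_0)^2$. By Proposition 9, rank-$m$ expansion generates exactly the subspaces $\widehat{\mathcal U}_t$, and every step is strict. In (16) we now have $h\zeta=O(1/\bar\kappa)$. Proposition 5 transfers these strict inequalities to the TR, for any $B$ and all small $\epsilon$. It also shows that they hold in a neighborhood of each resulting triple. Since $\rho^*-\rho_0=O(\epsilon^2)$, condition (2) holds as well.

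*(b)* Use the construction for $m=2$, and put

$$\tau_0=\frac{\sigma_2(Y)}{2\sigma_1(Y)},\qquad\zeta=\frac{2c_2h}{\tau^2\sigma_1(Y)^2}.$$

Suppose first that this $\zeta$ is small enough for the construction. This is the case when $\tau^2\bar\kappa\ge c_4\sqrt{\bar\kappa}$, for a constant $c_4$. Then $\|\widetilde R_t\|<\tau\sigma_1(Y)<\sigma_2(Y)$, so threshold expansion strictly selects the range of $J_t$. As $h\zeta=O(1/(\tau^2\bar\kappa))$, we conclude as in (a).

If $\tau^2\bar\kappa<c_4\sqrt{\bar\kappa}$, the usual tridiagonal example suffices. Let $N=LL^T$, where $L$ is lower bidiagonal of order $T'$, with diagonal $1$ and subdiagonal $-e^{-h}$. Add $\widehat{\mathcal U}_0$ as a direct summand on which $N=I$. Take zero shifts, the first coordinate vector as one right-hand side, and zero for the others. Then $\widehat R_t$ has one nonzero column, equal to $e^{-ht}$ times the next coordinate vector, and $\widehat e_t=\sum_{t\le s<T'}e^{-2hs}$. Again $\kappa=O(h^{-2})$, so Proposition 5 gives the claim with $h$ of order $\bar\kappa^{-1/2}$. ∎

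## 6. Conclusions

The leading singular vectors give the best low-rank approximation of the residual matrix, but they need not give an accelerated subspace method. For $k\ge3$ and any block size $m<k$, the local worst-case iteration count is linear in $\kappa$, even without restarts. The slow examples rely on mixing residuals that belong to different eigenvalues: Propositions 4 and 6 recover the square-root rate when the residuals are kept separate, or when the shifts in the model coincide.

A relative threshold of order $\kappa^{-1/4}$ preserves acceleration. For the value $10^{-4}$ used in [6], the term $\tau^2\kappa$ is at most $\sqrt\kappa$ up to $\kappa=10^{16}$. The worst-case loss therefore comes from the cap on the block size, and not from that filter.

We have not estimated the size of the open sets in Theorem 2, and we make no claim about random starting subspaces. The results are thus consistent with the good performance reported in [6]. The case $k=2$, $m=1$ remains open, as does the lower bound for starting dimensions below those in Theorem 2.
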